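# On the Local Convergence of Parameter-Adjusting Levenberg-Marquardt Methods Without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-adjusting Levenberg-Marquardt method (PALM) of Qi, Xiao and Zhang and its modification (MPALM) are intended for equations whose Jacobian need not be Lipschitz continuous. We determine the local cost of this generality. Consider level-bounded systems with a local error bound and a $\nu$-Hölder Jacobian, and runs whose residual tends to zero. Superlinear convergence of the residual is guaranteed if and only if $\nu>(\sqrt{17}-3)/4$ for PALM, and $\nu>(\sqrt5-1)/2$ for MPALM. At and below these exponents we find the exact worst-case linear rate; for MPALM with $\nu<(\sqrt{17}-3)/4$ we assume that every decrease is accepted. Strictly below the thresholds, and with the initial parameter used by Qi, Xiao and Zhang, a system in six unknowns forces a rate arbitrarily close to the worst case from every nearby starting point that is not a solution.

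*2020 Mathematics Subject Classification.* Primary: 90C30, 65K05, 65H10.

*Key words and phrases.* Nonlinear equations, Levenberg-Marquardt method, local error bound, Hölder continuity, lower bounds.

## 1. Introduction

We consider the nonlinear system
$$F(x)=0,$$
where $F:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$. Its solution set is denoted by $X^*$. The Levenberg-Marquardt (LM) step at $x$ with parameter $\lambda>0$ is
$$p(x,\lambda)=-(J^TJ+\lambda I)^{-1}J^TF=\arg\min_p\ \{\|F+Jp\|^2+\lambda\|p\|^2\},$$
where $F$ and $J$ are evaluated at $x$. For iterates $x_k$ we write $F_k=F(x_k)$.

Suppose that $J$ is Lipschitz continuous and that $\|F\|$ provides a local error bound. Yamashita and Fukushima [12] proved quadratic convergence for $\lambda_k=\|F_k\|^2$, and Fan and Yuan [5] extended this to exponents in $[1,2]$. Fan and Pan [4] studied a self-adaptive parameter, again under Lipschitz assumptions. Qi, Xiao and Zhang [9] proposed PALM and MPALM, in which the parameter is controlled by the ratio of actual to predicted reduction. Their global analysis assumes only continuous differentiability and a bounded level set, and they left the local rate as a question.

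The closest local results concern a $\nu$-Hölder Jacobian and a parameter tied to the residual [1, 10, 11, 13]. Throughout the paper,
$$s=1+\nu,\qquad \kappa=2\left(s-\frac1s\right).$$
Under the local error bound, the estimates of Ahookhosh, Aragón Artacho, Fleming and Vuong [1] give superlinear convergence for $\lambda_k=\|F_k\|^a$ with $0<a<\kappa$. Symoens, Rahimi and Ahookhosh [10] obtain the same range for inexact steps. These are sufficient conditions. They do not apply to PALM or MPALM, whose parameters have no prescribed lower bound.

Our results differ from this work in two respects. First, they are exact. Superlinear convergence is guaranteed precisely when $\nu$ exceeds
$$\nu_P=\frac{\sqrt{17}-3}{4}\approx0.281\quad\text{for PALM},\qquad \nu_M=\frac{\sqrt5-1}{2}\approx0.618\quad\text{for MPALM}.$$
The worst-case root factor of PALM is $0$ for $\nu>\nu_P$, jumps to $1/2$ at $\nu_P$, and rises to $\sqrt3/2$ for a merely continuous Jacobian. Theorem 4.1 gives the formula for both methods, with one restriction on the acceptance test of MPALM.

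Second, the slow behavior is not confined to a special run. Lower bounds are commonly obtained by prescribing one sequence of iterates and interpolating, as in [3, 8]. We use that technique only at the critical exponents. Below them we construct systems on which the method is slow from every non-solution near $X^*$, provided that the initial parameter obeys a bound which the choice in [9] satisfies. The solution set is a closed curve that bends away from its tangent at the largest order allowed by Hölder continuity, at every point and every scale. The idea behind this curve comes from the quasi-helices of Kahane [7] and the snowflake embeddings of Assouad [2].

Section 2 proves the upper bounds and Section 3 constructs the examples. Section 4 combines them, and Section 5 lists some remaining questions.

## 2. Upper bounds for the parameter-adjusting LM methods

For $p=p(x,\lambda)$, the reduction ratio is
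$$\rho(x,\lambda)=\frac{\|F(x)\|^2-\|F(x+p)\|^2}{\|F(x)\|^2-\|F(x)+J(x)p\|^2}.\tag{1}$$
The two methods of [9] can be stated together. The update constants also appear in Fletcher [6, Section 5.2].

**Algorithm 1 (PALM if $\delta=0$, MPALM if $\delta=1$).** Choose $x_0$, $\mu_0>0$ and $\eta\in[0,1/4)$. For $k=0,1,2,\dots$:

1. Set $\lambda_k=\mu_k\|F_k\|^\delta$, $p_k=p(x_k,\lambda_k)$ and $\rho_k=\rho(x_k,\lambda_k)$.
2. Set $\mu_{k+1}=4\mu_k$ if $\rho_k<1/4$, $\mu_{k+1}=\mu_k/2$ if $\rho_k>3/4$, and $\mu_{k+1}=\mu_k$ otherwise.
3. Set $x_{k+1}=x_k+p_k$ if $\rho_k>\eta$, and $x_{k+1}=x_k$ otherwise.

The experiments in [9] use $\mu_0=10^{-3}\|F_0\|$ and $\eta=0$.

For $\nu\in[0,1]$, let $\mathcal C_\nu$ be the class of mappings, in any dimensions, that satisfy the following assumption.

**Assumption 1.** $F$ is continuously differentiable, $\|F\|$ has bounded level sets, and $X^*\neq\emptyset$. On a neighborhood of $X^*$,
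$$\|F(x)\|\ge c\,\operatorname{dist}(x,X^*)$$
for some $c>0$. If $\nu>0$, then $J$ is Hölder continuous with exponent $\nu$ on that neighborhood.

The classes shrink as $\nu$ increases. We measure convergence by the residual, which near $X^*$ is comparable to the distance from $X^*$. The letter $C$ denotes constants that may change from line to line, and $\asymp$ means equality up to constant factors. Put
$$\theta=\kappa-\delta,\qquad \beta=\log_2(2/\sqrt3)\approx0.2075.$$
Then $\theta$ increases with $\nu$, and $\theta=1$ at $\nu_P$ for PALM and at $\nu_M$ for MPALM. For $\theta\le1$ define
$$N(\theta)=\begin{cases}\theta+(1-\theta)/\beta,&0\le\theta\le1,\\ 1/\beta-\theta/2,&-1\le\theta<0,\end{cases}\qquad R(\theta)=2^{-1/N(\theta)}.$$
The number $N(\theta)$ will be the worst asymptotic number of iterations per halving of the residual.

We begin with one-step estimates, obtained by the comparison argument of [12] and [1].

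**Lemma 2.1.** *Let $F\in\mathcal C_\nu$. There are a constant $C$ and a function $\omega$, with $\omega(r)\to0$ as $r\to0$ and $\omega(r)=r^\nu$ if $\nu>0$, such that the following hold when $r=\|F(x)\|>0$ is small and $p=p(x,\lambda)$.*

*(i) $\|F+Jp\|^2+\lambda\|p\|^2\le Cr^2(\lambda+\omega(r)^2)$.*

*(ii) For each $a>0$, $\rho(x,\lambda)\to1$ as $r\to0$, uniformly in $\lambda\ge a$.*

*(iii) If $\nu>0$ and $r^\kappa\le\lambda\le1$, then*
$$\frac{\|F(x+p)-F-Jp\|}{r}+|1-\rho(x,\lambda)|\le C\left[r^\nu+(r^\kappa/\lambda)^{s/2}\right].$$

**Proof.** Since the level sets are compact, $x$ is close to $X^*$ when $r$ is small. Let $x+u$ be a nearest solution. Then $\|u\|\le r/c$, and the uniform or Hölder continuity of $J$ gives $\|F+Ju\|\le Cr\omega(r)$. Comparing $p$ with $u$ in the LM subproblem proves (i).

For small $r$ we have $F^TJu\le-r^2/2$, so $\|J^TF\|\ge cr/2$. Hence
$$\|F\|^2-\|F+Jp\|^2\ge F^TJ(J^TJ+\lambda I)^{-1}J^TF\ge\frac{r^2}{C(1+\lambda)}.$$
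With $q=\|F(x+p)-F-Jp\|/r$, it follows that
$$|1-\rho|\le C(1+\lambda)\,q(2+q).\tag{2}$$
If $\lambda\ge a$, then $\|p\|\le Cr/\lambda$, so $\lambda q\to0$ uniformly as $r\to0$. This proves (ii).

In case (iii), part (i) gives $\|p\|\le C(r+r^s/\sqrt\lambda)=O(r^{1/s})$. The step therefore stays where $J$ is Hölder continuous, and $q\le C\|p\|^s/r$. Since $s^2-1=\kappa s/2$, this is the stated bound on $q$. The bound on $|1-\rho|$ follows from (2). ∎

By (ii) and (iii), for each $F\in\mathcal C_\nu$ there is $K\ge1$ such that
$$\rho(x,\lambda)>3/4\quad\text{whenever } r \text{ is small and } \lambda\ge Kr^\kappa.\tag{3}$$

The upper bounds rest on a simple observation: asymptotically, $\mu_k$ is halved only when the residual is at least halved.

**Theorem 2.2.** *Let $F\in\mathcal C_\nu$, and let Algorithm 1 generate an infinite sequence with $0\ne F_k\to0$.*

*(a) If $\theta>1$, then $\rho_k\to1$ and $\|F_{k+1}\|/\|F_k\|\to0$.*

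*(b) If $\theta\le1$, then $\limsup_k\|F_k\|^{1/k}\le R(\theta)$.*

**Proof.** Write $r_k=\|F_k\|$, which is nonincreasing. Fix $a>0$. We always have $\lambda_{k+1}\le4\lambda_k$. By Lemma 2.1(ii), $\lambda_{k+1}\le\lambda_k/2$ if $\lambda_k\ge a$ and $k$ is large. Thus $\limsup\lambda_k\le4a$, and so $\lambda_k\to0$. Lemma 2.1(i) and (1) now show that accepted steps satisfy
$$r_{k+1}^2/r_k^2=1-\rho_k(1-o(1)).\tag{4}$$
Define $W_k=\lambda_k/r_k^\kappa=\mu_k/r_k^\theta$.

*Case 1: $\{W_k\}$ is unbounded.* If $\theta\le0$, then $W_{k+1}/W_k\le\mu_{k+1}/\mu_k$, and (3) gives $W_{k+1}\le\max\{W_k,4K\}$ for large $k$. This is impossible, so $\theta>0$ and $\nu>0$. For large $k$ with $W_k\ge K$, the parameter $\mu_k$ is halved, and Lemma 2.1 gives
$$r_{k+1}/r_k\le C\left(\sqrt{\lambda_k}+r_k^\nu+W_k^{-s/2}\right).\tag{5}$$
If $\lambda_k$ and $r_k$ are small enough and $W_k$ is large enough, the right side is at most $4^{-1/\theta}$. Then $W_{k+1}\ge2W_k$, and the same conditions hold at the next iteration. Hence $W_k\to\infty$, $r_{k+1}/r_k\to0$ and $\rho_k\to1$. Both assertions hold in this case.

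*Case 2: $\{W_k\}$ is bounded.* Among the first $k$ iterations, let $V_k$, $S_k$ and $U_k$ count those in which $\mu$ is halved, unchanged and quadrupled, respectively. Put $\ell_k=\log_2(r_0/r_k)$, which tends to infinity. By (4), iterations of the first two kinds multiply the residual by at most $1/2+o(1)$ and $\sqrt3/2+o(1)$, respectively. Therefore
$$V_k+\beta S_k\le(1+o(1))\ell_k.\tag{6}$$
Since $\log_2(W_k/W_0)=2U_k-V_k+\theta\ell_k$ is bounded above,
$$V_k-2U_k\ge\theta\ell_k-O(1).\tag{7}$$
For $\theta>1$, inequalities (6) and (7) contradict each other. This proves (a). For $\theta\le1$ they give
$$k=V_k+S_k+U_k\le\Big(\frac1\beta-\frac\theta2\Big)\ell_k-\Big(\frac1\beta-\frac32\Big)V_k+o(\ell_k).$$
Here $1/\beta>3/2$ and $V_k\ge\max\{\theta,0\}\ell_k-O(1)$. Thus $k\le(N(\theta)+o(1))\ell_k$, which is (b). ∎

**Remark 2.3.** Even in case (a), PALM is not quadratically convergent. There $\lambda_k\asymp2^{-k}$, and $r_k^a=o(2^{-k})$ for every $a>0$. By Lemma 2.1(iii), the linearization error is $o(2^{-k}r_k)$. On the other hand, $F+Jp=\lambda(JJ^T+\lambda I)^{-1}F$ has norm at least $\lambda r/(\|J\|^2+\lambda)$. Hence $r_k\ge2^{-k^2/2-O(k)}$.

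## 3. Lower bounds

In this section $0<\nu<1$. We identify $\mathbb C$ with $\mathbb R^2$ and use real inner products. Let $\mathbf e_j\in\mathbb C^2$ be $(1,0)$ for even $j$ and $(0,1)$ for odd $j$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ that equals $1$ on $[-1/2,1/2]$.

The construction has two parts. One group of equations defines a curve that leaves each of its tangents by about $\tau^s$ over a length $\tau$. A second group, whose residual is negligible, makes the LM step at distance $d$ from the curve travel about $d^{1/s}$ along the tangent. The new distance is then again of order $d$.

**Lemma 3.1.** *For each $\varepsilon>0$ there are a $2\pi$-periodic $C^{1,\nu}$ curve $\gamma:\mathbb R\to\mathbb C^2$, an integer $b\ge2$, and an increasing homeomorphism $E$ of $(0,\infty)$ with $E(b\tau)=b^sE(\tau)$, such that*
$$D(t,\tau)=\gamma(t+\tau)-\gamma(t)-\tau\gamma'(t)$$
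*satisfies $2^{-\varepsilon}E(\tau)\le\|D(t,\tau)\|\le2^{\varepsilon}E(\tau)$ for all $t\in\mathbb R$ and $0<\tau\le1$.*

**Proof.** Let
$$\gamma(t)=\sum_{j\ge0}b^{-js}e^{ib^jt}\mathbf e_j.$$
This curve is $C^{1,\nu}$, because
$$\|\gamma'(t+\tau)-\gamma'(t)\|\le\sum_{j\ge0} b^{-j\nu}\min\{2,b^j|\tau|\}=O(|\tau|^\nu).$$

For $u>0$ put $\varphi(u)=|e^{iu}-1-iu|$. Since $(\varphi^2)'=2u(1-\cos u)$, the function $\varphi$ is strictly increasing. There is an absolute constant $c_*>0$ with
$$c_*\min\{u,u^2\}\le\varphi(u)\le2\min\{u,u^2\}.$$
Define $c_j(\tau)=b^{-js}\varphi(b^j\tau)$ and $E(\tau)=\big(\sum_{j\in\mathbb Z}c_j(\tau)^2\big)^{1/2}$. The series converges locally uniformly because $1<s<2$. So $E$ is continuous and strictly increasing, and shifting the index gives $E(b\tau)=b^sE(\tau)$.

Choose $l\ge0$ with $b^l\tau\le1<b^{l+1}\tau$. For $j\ge1$,
$$c_{l-j}\le\frac2{c_*}b^{-j(1-\nu)}c_l,\qquad c_{l+1+j}\le\frac2{c_*}b^{-j\nu}c_{l+1}.$$
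Hence the sum of all $c_j$ other than $c_l$ and $c_{l+1}$ is at most $\varepsilon_b(c_l^2+c_{l+1}^2)^{1/2}$, where $\varepsilon_b\to0$ as $b\to\infty$, independently of $\tau$.

The $j$th term of the series for $D$ has norm $c_j$, and the terms $l$ and $l+1$ are orthogonal. Thus both $\|D\|$ and $E$ lie between $1-\varepsilon_b$ and $1+\varepsilon_b$ times $(c_l^2+c_{l+1}^2)^{1/2}$. It suffices to take $b$ large. ∎

The next proposition is the main construction. It prescribes the effect of an LM step simultaneously at all points near the solution set. Write $v(x)=-\log_2\|F(x)\|$.

**Proposition 3.2.** *Let $\varepsilon,M>0$, and let $h:\mathbb R\to\mathbb R$ be continuous and periodic. There are $F:\mathbb R^6\to\mathbb R^9$ in $\mathcal C_\nu$ and $C,\bar r>0$ with the following property. If $0<\|F(x)\|\le\bar r$ and $0<\lambda\le M\|F(x)\|^\kappa$, then $p=p(x,\lambda)$ satisfies*
$$\|p\|\le C\|F(x)\|^{1/s},\qquad\|F(x)+J(x)p\|\le C\|F(x)\|^s,\tag{8}$$
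$$|v(x+p)-v(x)-h(v(x))|\le\varepsilon.\tag{9}$$

**Proof.** *Step 1: the desired tangential step.* Take $\gamma$ and $E$ from Lemma 3.1 with accuracy $\varepsilon/4$. The functions $\log_2E(2^u)-su$ and $\log_2E^{-1}(2^u)-u/s$ are continuous and periodic in $u$. In particular, there is $\varepsilon_1\in(0,1)$ such that
$$|\tau/\tau'-1|\le\varepsilon_1\quad\Longrightarrow\quad|\log_2(E(\tau)/E(\tau'))|\le\varepsilon/4.\tag{10}$$
For $d>0$ put
$$T_0(d)=E^{-1}\big(d\,2^{-h(-\log_2d)}\big).$$
As a function of $\log d$, the quantity $d^{-1/s}T_0(d)$ is uniformly continuous and lies between two positive constants. Mollifying it in that variable gives a smooth function $T$ with
$$|T/T_0-1|\le\varepsilon_1/3,\qquad T(d)\asymp d^{1/s},\qquad T'(d)=O(d^{1/s-1}).$$
Define
$$\Theta(d)=\int_0^d\frac{T(u)}u\,du,\qquad C_0=2+\max_t\|\gamma'(t)\|,\qquad A=\frac{20C_0\sqrt M}{\varepsilon_1}.$$

*Step 2: the mapping.* Write $x=(w,y)\in\mathbb C\times\mathbb C^2$ and $t=\arg w$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Set
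$$z(x)=\big(\chi(|w|)|w|-1,\ y-\chi(|w|)\gamma(t)\big)\in\mathbb R\times\mathbb C^2,\qquad d=\|z(x)\|.$$
With $m_j=\lceil2^{j/s}\rceil$ and $A_j(d)=A\,2^{-js}\psi(j+\log_2d)$, define
$$H(t,d)=\sum_{j\ge2}A_j(d)\,e^{im_j(t+\Theta(d))}\mathbf e_j,\qquad H(t,0)=0,$$
$$F(x)=\big(z(x),H(t,d)\big).$$
If $|w|\le1/2$, then $d\ge1/2$ and $H=0$. So $F$ is defined everywhere.

At each $d>0$, at most two consecutive terms of $H$ are present, and for these $2^{-j}\asymp d$. Regard their amplitudes and phases as functions of $(t,z)$. The derivatives of order $l\le2$ of the amplitudes are $O(d^{s-l})$. The derivatives of order $l=1,2$ of the phases are $O(d^{-l})$. Thus the derivatives of order $l\le2$ of $H$ are $O(d^{s-l})$. In particular, $H$ is $C^1$, with zero derivative at $z=0$.

To check Hölder continuity, take two points in the $(t,z)$ variables at distance $\Delta$, and let $d$ be the larger of their values of $\|z\|$. If $\Delta\ge d/2$, their derivatives differ by $O(d^\nu)=O(\Delta^\nu)$. Otherwise the segment joining them stays in $\{\|z\|\ge d/2\}$, and the difference is $O(d^{\nu-1}\Delta)=O(\Delta^\nu)$. Hence $F$ is locally $C^{1,\nu}$.

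We have $\|F(x)\|\ge d\to\infty$ as $\|x\|\to\infty$, and $X^*=\{(e^{it},\gamma(t)):t\in\mathbb R\}$. Near $X^*$,
$$\operatorname{dist}(x,X^*)\le\|x-(e^{it},\gamma(t))\|=d\le\|F(x)\|=d(1+o(1)).$$
Therefore $F\in\mathcal C_\nu$. In the rest of the proof, all estimates are for $d\to0$ and are uniform in $x$ and in the admissible $\lambda$.

*Step 3: the LM step.* Parametrize $p=(\Delta w,\Delta y)$ by $\tau\in\mathbb R$ and $\zeta=(\zeta_1,\zeta_2)\in\mathbb R\times\mathbb C^2$, where
$$\Delta w=e^{it}(\zeta_1+i|w|\tau),\qquad\Delta y=\zeta_2+\tau\gamma'(t).$$
Then $\tau$, $\zeta$ and $\xi=\langle z,\zeta\rangle/d$ are the derivatives of $t$, $z$ and $d$ in the direction $p$. Moreover, $\|p\|\le\|\zeta\|+C_0|\tau|$.

The partial derivatives of $H$ satisfy $H_d=G+\Theta'H_t$, where
$$G=\sum_jA_j'(d)e^{im_j(t+\Theta(d))}\mathbf e_j=O(d^\nu).$$
In each complex coordinate, $H$ and $G$ are real multiples of one unit complex number, and $H_t$ is an imaginary multiple of it. So $H_t$ is orthogonal to both $H$ and $G$. With $\sigma=\|H_t\|$, the LM objective is therefore
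$$\|z+\zeta\|^2+\|H+\xi G\|^2+\sigma^2(\tau+\xi T/d)^2+\lambda\|p\|^2.\tag{11}$$
Taking $j$ to be an integer nearest to $-\log_2d$, we find $\sigma^2\ge A^22^{-j\kappa}\ge A^2d^\kappa/3$. Also $\lambda\le2Md^\kappa$ for small $d$.

Consider the trial step $(\tau,\zeta)=(T,-z)$. Its norm is at most $2C_0T$, and the third term of (11) vanishes. Since $\kappa+2/s=2s$, the minimum of (11) is at most
$$\|H-dG\|^2+4C_0^2\lambda T^2=O(d^{2s}).\tag{12}$$
This proves the second bound in (8). It also shows that the minimizer satisfies $z+\zeta=O(d^s)$. Consequently $\xi=-d+O(d^s)$ and
$$\|H+\xi G\|^2=\|H-dG\|^2+O(d^{2s+\nu}).$$
Comparing (11) with (12) once more gives
$$\sigma^2(\tau+\xi T/d)^2\le4C_0^2\lambda T^2+o(d^{2s}).$$
Divide by $\sigma^2T^2$, which is at least a constant times $d^{2s}$. Using $\lambda/\sigma^2\le6M/A^2$ and $\xi/d\to-1$, we obtain
$$|\tau/T-1|\le5C_0\sqrt M/A+o(1)\le\varepsilon_1/3.$$
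Hence $\|p\|=O(d^{1/s})$, which completes (8). We also have $|\tau/T_0-1|\le\varepsilon_1$.

*Step 4: the new residual.* The modulus and the argument are smooth near the unit circle. At $x+p$ they equal $|w|+\zeta_1+O(d^{2/s})$ and $t+\tau+O(d^{2/s})$. Since $\gamma$ is Lipschitz continuous and $1<s<2$,
$$z(x+p)=z+\zeta-(0,D(t,\tau))+O(d^{2/s})=-(0,D(t,\tau))+o(d).$$
By Lemma 3.1 and (10), $\|D(t,\tau)\|$ is within a factor $2^{\varepsilon/2}$ of $E(T_0)=d\,2^{-h(-\log_2d)}$. The function $h$ is bounded and uniformly continuous, and $\|F\|=(1+o(1))\|z\|$ at both $x$ and $x+p$. So (9) holds when $\bar r$ is small. ∎

We now choose $h$ so that the ratio test itself keeps the parameter in the range covered by Proposition 3.2.

**Theorem 3.3.** *Let $\nu>0$, $\theta<1$, $0<R<R(\theta)$ and $B>0$. If $\theta<0$, assume that $\eta=0$. There are $F:\mathbb R^6\to\mathbb R^9$ in $\mathcal C_\nu$ and $c,\bar r>0$ such that every run of Algorithm 1 with*
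$$0<\|F_0\|\le\bar r,\qquad0<\mu_0\le B\|F_0\|^\theta\tag{13}$$
*accepts all its steps, converges to a solution, and satisfies*
$$\|F_k\|\ge c\,R^k\|F_0\|\qquad\text{for all }k.$$

**Proof.** Write $R=2^{-1/N'}$, so that $0<N'<N(\theta)$. Put $g=-1$ if $\theta\ge0$, and $g=2$ if $\theta<0$. We choose $\alpha\in(0,1)$, $a'\in(\beta,1)$ and $a$ such that
$$g\,\frac\alpha a<-\theta,\qquad\frac\alpha a+\frac{1-\alpha}{a'}>N',\tag{14}$$
with $a>1$ if $\theta\ge0$, and $0<a<\beta$ if $\theta<0$. To do so, take $a'$ close to $\beta$. If $\theta\ge0$, take $\alpha$ slightly above $\theta$ and $a$ close to $1$. If $\theta<0$, fix $\alpha/a$ slightly below $|\theta|/2$ and take $a$ small.

For large $P$, let $h$ be the $P$-periodic function that equals $a$ on $[0,\alpha P]$, equals $a'$ on $[\alpha P+1,P-1]$, and interpolates linearly on the two remaining unit intervals. Let $\varepsilon\le\min\{a,a'\}/2$ be so small that neither $[a-\varepsilon,a+\varepsilon]$ nor $[a'-\varepsilon,a'+\varepsilon]$ contains $\beta$ or $1$.

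Consider any real numbers $v_0,\dots,v_k$ with $|v_{j+1}-v_j-h(v_j)|\le\varepsilon$, and put $\ell=v_k-v_0$. Let $n_1$, $n_2$ and $n_3$ count the indices $j<k$ for which $v_j$ lies, modulo $P$, in the first interval, the second interval, or neither.

An interval of length $L$ in $[v_0,v_k]$ on which $h=a$ contains $L/a+O(\varepsilon L+1)$ of the points, and similarly for $a'$. A unit interval contains $O(1)$ points, and an incomplete period contains $O(P)$ points. Summing over periods gives
$$\Big|n_1-\frac{\alpha\ell}a\Big|+\Big|n_2-\frac{(1-\alpha)\ell}{a'}\Big|+n_3\le C_1\Big(\varepsilon+\frac1P\Big)\ell+C_1P,$$
where $C_1$ depends only on $a$ and $a'$. By (14), we can fix $\varepsilon$, $P$ and $C_2\ge0$ so that every such sequence satisfies
$$gn_1+2n_3\le-\theta\ell+C_2,\qquad k\ge N'\ell-C_2.\tag{15}$$

Apply Proposition 3.2 with these $h$ and $\varepsilon$, and with $M=2^{C_2}B$. By (1) and (8), a step covered by the proposition that increases $v$ by $\Delta$ has
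$$\rho=(1-4^{-\Delta})\big(1+O(\bar r^{2\nu})\big).$$
The first factor equals $1/4$ at $\Delta=\beta$ and $3/4$ at $\Delta=1$. After shrinking $\bar r$, steps from the first interval multiply $\mu$ by $2^g$, and steps from the second leave it unchanged. The remaining steps multiply it by at most $4$. All steps are accepted: $\rho>1/4$ if $\theta\ge0$, and $\rho>0=\eta$ if $\theta<0$.

By (13), the proposition covers iteration $0$. Suppose that it covers iterations $0,\dots,k-1$. Then $0<\|F_k\|\le\bar r$, and (15), applied to $v_j=v(x_j)$, gives
$$\lambda_k\le2^{C_2}\mu_0\left(\frac{\|F_k\|}{\|F_0\|}\right)^\theta\|F_k\|^\delta\le M\|F_k\|^\kappa.$$
By induction, the proposition covers every iteration.

The second inequality in (15) now yields $\|F_k\|\ge2^{-C_2/N'}R^k\|F_0\|$. Finally, each step increases $v$ by at least $\min\{a,a'\}/2$. So the residual decreases geometrically, $\sum\|p_k\|<\infty$ by (8), and the iterates converge to a solution. ∎

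Since $\theta<1$, condition (13) with $B=1$ includes $\mu_0=10^{-3}\|F_0\|$ near $X^*$. When $\theta>0$, the exponent in (13) cannot be lowered. Indeed, if $\mu_0=\|F_0\|^{\theta'}$ with $0<\theta'<\theta$, then near $X^*$ the number $\lambda_0$ is small and $W_0$ is large. The argument following (5) then gives superlinear or finite convergence.

At $\theta=1$ the error $\varepsilon$ in (9) can no longer be absorbed. We treat this case by interpolation in the plane.

**Theorem 3.4.** *Let $\theta=1$. There are $F:\mathbb R^2\to\mathbb R^2$ in $\mathcal C_\nu$ and a point $x_0$ such that, for $\mu_0=10^{-3}\|F_0\|$ and any $\eta\in[0,1/4)$, Algorithm 1 converges to a solution, has $\rho_k>3/4$ for all $k$, and satisfies $\|F_{k+1}\|/\|F_k\|\to1/2$.*

**Proof.** Define
$$r_k=2^{-k-1}(1+2^{-k}),\qquad\mu_k=10^{-3}2^{-k},\qquad\lambda_k=\mu_kr_k^\delta,\qquad a_k=r_k^{1/s}.$$
Then $r_0=1$, and $r_{k+1}/r_k$ is smaller than $1/2$ and tends to $1/2$. Since $\kappa=1+\delta$, we have $\lambda_ka_k^2\le0.002\,r_k^{2s}$. Hence
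$$u_k=(r_k^2-4\lambda_ka_k^2)^{1/2}\in[r_k/2,r_k].$$
Let $x_k=(t_k,y_k)$, where
$$t_k=\sum_{j\ge k}a_j,\qquad y_k=\sum_{j\ge k}\frac{u_j}{1+\lambda_j}=O(r_k).$$
Put
$$\phi(t)=\sum_k(y_k-u_k)\,\psi\Big(\frac{4(t-t_k)}{a_k}\Big),$$
$$F^{(2)}(t,y)=\sum_k\sqrt{\lambda_k}\,(t-t_k+2a_k)\,\psi\Big(\frac{8(t-t_k)}{a_k}\Big)\psi\Big(\frac{4(y-y_k)}{r_k}\Big).$$
In each series the supports are disjoint. For $l\le2$, the derivatives of order $l$ of the $k$th terms are $O(a_k^{s-l})$ and $O(r_k^{s-l})$, respectively. Thus both series converge in $C^1$, and the gradients of their terms have uniformly bounded $\nu$-Hölder seminorms. Two points meet at most two supports, so both sums are $C^{1,\nu}$.

Let $\pi(u)=\max\{|u|-t_0-2,0\}^3$ and $z=y-\phi(t)$. Define
$$F^{(1)}(t,y)=z+\pi(z)+\pi(t),\qquad F=(F^{(1)},F^{(2)}).$$
As a function of $(t,z)$, the component $F^{(1)}$ is convex and coercive and has a negative minimum. Its zero set is therefore nonempty and compact, and its gradient does not vanish there. It follows that $|F^{(1)}|$ provides a local error bound for this set.

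On the support of the $k$th term of $F^{(2)}$ we have $F^{(1)}=y-y_k+u_k>0$. So $F^{(2)}$ vanishes wherever $F^{(1)}$ does, and $F\in\mathcal C_\nu$.

At $x_k$,
$$F(x_k)=\begin{pmatrix}u_k\\2\sqrt{\lambda_k}\,a_k\end{pmatrix},\qquad J(x_k)=\begin{pmatrix}0&1\\\sqrt{\lambda_k}&0\end{pmatrix}.$$
Thus $\|F(x_k)\|=r_k$ and
$$p(x_k,\lambda_k)=\Big(-a_k,\,-\frac{u_k}{1+\lambda_k}\Big)=x_{k+1}-x_k.$$
By (1), $\rho_k\ge1-r_{k+1}^2/r_k^2>3/4$. By induction, Algorithm 1 generates exactly these $x_k$ and $\mu_k$, and $x_k\to0\in X^*$. ∎

Proposition 3.2 also has a consequence for LM iterations without a ratio test.

**Corollary 3.5.** *For $0<\nu<1$ and $M>0$ there is $F\in\mathcal C_\nu$ such that, at every non-solution sufficiently close to $X^*$, every LM step with $0<\lambda\le M\|F(x)\|^\kappa$ at least doubles the residual.*

**Proof.** Take $h\equiv-2$ and $\varepsilon=1$ in Proposition 3.2. ∎

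For example, with $\nu=\nu_M$, the whole solution set can repel the unit-step method with $\lambda_k=\|F_k\|^2$, although the local error bound holds.

## 4. Exact worst-case rates

Fix one of the two methods and $\eta\in[0,1/4)$. Let $R^*(\nu)$ be the supremum of $\limsup_k\|F_k\|^{1/k}$ over all $F\in\mathcal C_\nu$ and all runs with $0\neq F_k\to0$.

**Theorem 4.1.** *Let $\nu\in[0,1]$.*

*(a) The residuals of all these runs converge Q-superlinearly if and only if $\nu>\nu_P$ for PALM, and $\nu>\nu_M$ for MPALM. In that case $R^*(\nu)=0$.*

*(b) In the remaining range, $R^*(\nu)=R(\theta)$, provided that $\eta=0$ in the case of MPALM with $\nu<\nu_P$.*

*Both statements remain true if only runs with $\mu_0=10^{-3}\|F_0\|$ are admitted.*

**Proof.** Sufficiency in (a) and the upper bound in (b) are Theorem 2.2. Necessity in (a) follows from Theorem 3.4, because the classes $\mathcal C_\nu$ are nested.

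For $\nu>0$, the lower bound in (b) follows from Theorems 3.3 and 3.4, since $\theta<0$ occurs exactly for MPALM with $\nu<\nu_P$. For $\nu=0$, apply Theorem 3.3 with exponents $\nu'\downarrow0$, and use $\mathcal C_{\nu'}\subset\mathcal C_0$ and the continuity of $R$. All the examples allow the stated choice of $\mu_0$. ∎

Table 1 evaluates the formula. For $\nu_P<\nu\le\nu_M$ the two methods differ qualitatively: PALM has a superlinear guarantee and MPALM does not.

**Table 1. The worst-case root factor $R^*(\nu)$ for $\eta=0$**

| $\nu$ | $0$ | $0.1$ | $0.25$ | $\nu_P$ | $0.5$ | $\nu_M$ | $>\nu_M$ |
|---|---|---|---|---|---|---|---|
| PALM | 0.866 | 0.814 | 0.606 | 0.5 | 0 | 0 | 0 |
| MPALM | 0.878 | 0.874 | 0.867 | 0.866 | 0.737 | 0.5 | 0 |

## 5. Conclusions

Adding a local error bound to the hypotheses of [9] does not make PALM or MPALM superlinearly convergent. The missing hypothesis is Hölder continuity of the Jacobian with an exponent above $\nu_P$ or $\nu_M$, respectively. Below these exponents, and with the initialization of [9], convergence can be only linear from every non-solution near the solution set.

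Three questions remain. The first is the exact rate of MPALM when $\eta>0$ and $\nu<\nu_P$. Theorems 2.2 and 3.3 and the nesting of the classes place it between $\sqrt3/2$ and $R(\theta)<0.878$. The second is whether linear convergence from every nearby point can occur at the critical exponents. The third is the smallest number of unknowns for which it can occur below them.
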